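Claude

*Autonomous unpublished manuscript*

Research Article

# The Exact Range of the Strong Monotonicity Exponent for the Generalized Nonlinear Complementarity Problem

Error bounds for the generalized nonlinear complementarity problem (GNCP) have been stated for continuous mappings $F,G:\mathbb R^n\to\mathbb R^m$ such that $F$ is $\gamma$-strongly $G$-monotone and $G$ is strongly nonexpanding, with $\gamma>0$ arbitrary. We ask when such mappings exist. For $0<\gamma<1$, we prove that they exist if and only if $m\gamma>n$. They exist with $G\in C^{1,\beta}$ and $F\in C^\theta$, where $0<\beta\le1$ and $0\le\theta\le1$, if and only if $m\gamma>n+\beta(m-n)$ and $\theta\le\gamma-\beta$. For every admissible $(n,m,\gamma)$, we also show that the best exponent which the two hypotheses guarantee for a solvable GNCP, in an error bound by the feasibility and complementarity residual, is $1/(1+\gamma)$.

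## 1. Introduction

Let $\mathcal K\subset\mathbb R^m$ be a polyhedral cone with dual cone $\mathcal K^\circ=\{u\mid u^\top v\ge0\text{ for all }v\in\mathcal K\}$, and let $F,G:\mathbb R^n\to\mathbb R^m$ be continuous. The GNCP asks for a point $x^*$ with

$$F(x^*)\in\mathcal K,\qquad G(x^*)\in\mathcal K^\circ,\qquad F(x^*)^\top G(x^*)=0.\tag{1}$$

We write $X^*$ for the set of such points.

Sun and Wang studied error bounds for (1), first for Hölder continuous mappings [1] and then without Hölder continuity [2]. The hypotheses of the main theorem of [2] are that, for some $c_1,\alpha,\gamma>0$ and all $x,y\in\mathbb R^n$,

$$\langle F(x)-F(y),G(x)-G(y)\rangle\ge c_1\|G(x)-G(y)\|^{1+\gamma},\tag{2}$$

$$\|G(x)-G(y)\|\ge\alpha\|x-y\|.\tag{3}$$

A smaller $\gamma$ gives a better bound near the solution, but the examples in [2] all have $\gamma=1$ or $\gamma=2$. How small can $\gamma$ be?

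If $G(\mathbb R^n)$ contains a line segment, subdividing it shows that $\gamma\ge1$. This is the classical obstruction to moduli of uniform convexity of power less than two; see, for example, [3]. One might therefore expect the case $\gamma<1$ to be empty. However, (1) allows $m>n$, and then $G(\mathbb R^n)$ may be a curved surface.

The closest earlier work that we know concerns singular sets of convex functions. Mooney [4, Section 4] sums rescaled convex functions to obtain faster than quadratic growth on a Cantor set in the line. Kovalev and Maldonado [5] construct quasiconformal mappings with convex potentials whose Jacobians are singular on a prescribed set of dimension less than one. These sets are totally disconnected. Buczolich and Seuret [6] prove the sharp bound $m-1+\gamma$ for the dimension of the set where a convex function has pointwise exponent $1+\gamma$. That property needs fast growth in only one direction, whereas (2) needs it along every chord of a connected set. Snowflake embeddings [7] give, for large $m$, the consequence $\|F(x)-F(y)\|\ge c\|x-y\|^\gamma$ of (2) and (3), but this consequence does not control the inner product. To our knowledge, the existence question for (2) and (3) has not been considered.

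In this paper, we show that an exponent $\gamma\in(0,1)$ occurs exactly when $\gamma>n/m$. The surface $G(\mathbb R^n)$ can even be continuously differentiable: for $0<\beta\le1$, the exponent occurs with $G\in C^{1,\beta}$ and $F\in C^\theta$ exactly when

$$m\gamma>n+\beta(m-n),\qquad \theta\le\gamma-\beta.\tag{4}$$

Section 2 proves necessity. Section 3 proves sufficiency, with $F=\nabla\varphi\circ G$ for a convex function $\varphi$. Section 4 uses these mappings to identify the optimal error bound exponent. Section 5 shows that the main bound stated in [2] needs correction. We use no result of [2].

We close this section with notation. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norms, $|E|$ is Lebesgue measure, and $e_1$ is the first unit vector. We write $(x;y)=(x^\top,y^\top)^\top$, and $x_+$, $x_-$ are the positive and negative parts of $x$. The class $C^\theta$ consists of the locally $\theta$-Hölder mappings, with $C^0$ the continuous ones, and $G\in C^{1,\beta}$ means $DG\in C^\beta$. The order $\succeq$ is that of symmetric matrices. The constant $C$ may change from line to line.

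## 2. Necessary Conditions on the Exponent

**Definition 1.** Continuous mappings $F,G:\mathbb R^n\to\mathbb R^m$ form a *$\gamma$-pair* if (2) and (3) hold for some $c_1,\alpha>0$. In the terminology of [2], $F$ is $\gamma$-strongly $G$-monotone and $G$ is strongly nonexpanding.

**Remark 2.** By (3), $\mathbb R^n$ is a Lipschitz image of a subset of $\mathbb R^m$, so $m\ge n$. If $m\ge n$ and $\gamma\ge1$, then

$$F(x)=(\|x\|^{\gamma-1}x;0),\qquad G(x)=(x;0)\tag{5}$$

is a $\gamma$-pair, with the standard constant $c_1=2^{1-\gamma}$. Thus only $\gamma<1$ is in question.

The first restriction does not involve the dimensions.

**Theorem 3.** *Let $(F,G)$ be a $\gamma$-pair with $0<\gamma<1$. If $G\in C^{1,\beta}$ and $F\in C^\theta$, where $0<\beta\le1$ and $0\le\theta\le1$, then $\theta+\beta\le\gamma$.*

*Proof.* Divide the segment $[0,e_1]$ into $N$ equal parts, and let $f_i,g_i$ be the increments of $F,G$ over the $i$th part. By (2) and (3),

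$$I(N):=N\sum_{i=1}^N\langle f_i,g_i\rangle\ge c_1\alpha^{1+\gamma}N^{1-\gamma}.\tag{6}$$

Halving each part splits the increments as $f_i=f_i'+f_i''$ and $g_i=g_i'+g_i''$. Then

$$I(2N)-I(N)=N\sum_{i=1}^N\langle f_i'-f_i'',g_i'-g_i''\rangle\le CN^{1-\theta-\beta},$$

where the inequality uses $\|f_i'-f_i''\|\le CN^{-\theta}$ and $\|g_i'-g_i''\|\le CN^{-1-\beta}$. If $\theta+\beta>\gamma$, summing over dyadic $N$ gives $I(2^k)=o(2^{k(1-\gamma)})$, contrary to (6). □

The second restriction comes from a volume count.

**Theorem 4.** *Let $(F,G)$ be a $\gamma$-pair with $0<\gamma<1$. Then $m\gamma>n$. If also $G\in C^{1,\beta}$ with $0<\beta\le1$, then $m\gamma>n+\beta(m-n)$.*

*Proof.* We treat the first assertion as the case $\beta=0$, with no differentiability assumed. Suppose that

$$\nu:=m\gamma-\beta(m-n)\le n.$$

Theorem 3 gives $\beta\le\gamma$. If $\beta=\gamma$, then $\nu=n\gamma<n$, and we can decrease $\beta$ slightly while keeping $\nu\le n$. We may therefore assume $\beta<\gamma$.

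Put $\Omega=[0,1]^n$ and $E=F(\Omega)$. For $x\in\Omega$, let $P_x$ be the orthogonal projection onto an $n$-dimensional subspace of $\mathbb R^m$, chosen to contain the range of $DG(x)$ when $\beta>0$. For $\rho>0$, define

$$Q(x,\rho)=\{v\mid \|P_xv\|\le\rho^\gamma,\ \|v-P_xv\|\le\rho^{\gamma-\beta}\},\qquad B(x,\rho)=F(x)+Q(x,\rho).$$

Both sets have volume $\omega\rho^\nu$, with $\omega=\omega(n,m)>0$.

Let $y,z\in\Omega$ lie within distance $\tau$ of $x$. Then $\|(I-P_x)(G(y)-G(z))\|\le C\tau^\beta\|G(y)-G(z)\|$. This is trivial for $\beta=0$, and otherwise follows from (3) and the Hölder continuity of $DG$. Hence

$$|\langle v,G(y)-G(z)\rangle|\le C(\rho^\gamma+\rho^{\gamma-\beta}\tau^\beta)\|G(y)-G(z)\|,\qquad v\in Q(x,\rho).\tag{7}$$

On the other hand, (2) and (3) give

$$\langle F(y)-F(z),G(y)-G(z)\rangle\ge c_1\alpha^\gamma\|y-z\|^\gamma\|G(y)-G(z)\|.\tag{8}$$

If $B(x,\rho)$ meets $B(y,\rho)$, then $F(x)-F(y)\in Q(x,\rho)+Q(y,\rho)$. Using (7) at both base points and then (8), we find that $\tau=\|x-y\|$ satisfies $\tau^\gamma\le C(\rho^\gamma+\rho^{\gamma-\beta}\tau^\beta)$. Since $\beta<\gamma$, there is $c_2$ such that

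$$B(x,\rho)\cap B(y,\rho)\ne\emptyset\quad\Longrightarrow\quad\|x-y\|\le c_2\rho.\tag{9}$$

Given an integer $J\ge2$, call $B(x,\rho)$ *full* if $|B(x,\rho)\setminus E|<J^{-m}\omega\rho^\nu$. Suppose that it is full and contains $F(y)$, where $y\in\Omega$. For $0<i<J$, the set

$$F(x)+\frac iJ\bigl(F(y)-F(x)\bigr)+\frac1JQ(x,\rho)$$

lies in $B(x,\rho)$ and has volume $J^{-m}\omega\rho^\nu$. It therefore contains a point $F(y_i)$ with $y_i\in\Omega$. Put $y_0=x$ and $y_J=y$. Then $F(y_{i+1})-F(y_i)\in(3/J)Q(x,\rho)$, and $\|y_i-x\|\le c_2\rho$ by (9). From (7) and (8), $\|y_{i+1}-y_i\|^\gamma\le C\rho^\gamma/J$. Consequently,

$$\|y-x\|\le c_3J^{1-1/\gamma}\rho,\tag{10}$$

where $c_3$ is independent of $J$ and $\rho$.

Now fix $\lambda\ge1$. As $\gamma<1$, we can choose $J$ with $c_3J^{1-1/\gamma}\lambda<1/2$. Consider the $N^n$ sets $B(x,\rho)$ with $\rho=\lambda/N$ and $x\in\{0,1/N,\dots,(N-1)/N\}^n$. For $N\ge\lambda$, each has volume at least $\omega\lambda^nN^{-n}$. By (9), no point lies in more than $(2c_2\lambda+1)^n$ of them. They all lie in the closed neighborhood $E_N$ of $E$ of radius $\rho^\gamma+\rho^{\gamma-\beta}$, and $|E_N\setminus E|\to0$ because $E$ is compact. Hence only $o(N^n)$ of them fail to be full.

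By (10), the intersections of the full sets with $E$ are pairwise disjoint. Each has volume at least $\omega\lambda^nN^{-n}/2$. Letting $N\to\infty$ gives $|E|\ge\omega\lambda^n/2$. Since $\lambda$ is arbitrary and $E$ is compact, this is a contradiction. □

**Remark 5.** The refinement estimate in Theorem 3 is the one underlying Young's integral [8]. The chain argument for (10), which excludes equality in Theorem 4, is an anisotropic version of a density argument from the borderline Morse–Sard theorem; see Bates [9] and Moreira [10].

## 3. Existence of Pairs with Exponent Less Than One

In the construction, $m>n$ and $d=m-n$. We write points and directions of $\mathbb R^n\times\mathbb R^d$ as $u=(x;y)$ and $v=(\xi;\eta)$.

The idea is as follows. A periodic function of one linear form can have second derivative $L$ on a fraction $1/L$ of its period, while that derivative stays bounded below independently of $L$. A face of a piecewise linear graph lies in $d$ independent hyperplanes, so each corrugation of the graph offers $d$ such gains. After $m$ corrugations there are $md$ gains, which we distribute evenly over $m$ directions. This gives a Hessian of size at least $L^d$ on a tube of width $L^{-m}$.

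To keep track of the gains, for $1\le t\le md$ put

$$j(t)=\lceil t/d\rceil\in\{1,\dots,m\},\qquad p(t)=\lceil t/m\rceil\in\{1,\dots,d\}.$$

We call these the *step* and the *level* of $t$. Note that $p(t)\le j(t)$. For a $d\times n$ matrix $M$, let $\mathcal N(M)=\{(-M^\top z;z)\mid z\in\mathbb R^d\}$.

**Lemma 6.** *There are integer $d\times n$ matrices $A_1,\dots,A_m$ with the following property. Let $S_1,\dots,S_m$ be any $n\times n$ diagonal matrices with diagonal entries $\pm1$, and put $M_j=\sum_{i\le j}A_iS_i$. Then there are $\ell_1,\dots,\ell_{md}\in\mathbb Z^m$ such that*

*(a) $\ell_t\in\mathcal N(M_{j(t)})$;*

*(b) the $m$ vectors of each level form a basis of $\mathbb R^m$;*

*(c) if $p(t)>1$, then $\ell_t\in\operatorname{span}\{\ell_s\mid p(s)=p(t)-1,\ j(s)<j(t)\}$.*

*Proof.* We choose $A_j$ and the vectors of step $j$ by induction, starting from $M_0=0$. These vectors will depend only on $S_1,\dots,S_j$, and vectors of the same level will be independent.

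Write $(j-1)d=(p-1)m+q$ with $0\le q<m$. For given $S_1,\dots,S_{j-1}$, let $V$ be the span of the $q$ vectors already chosen at level $p$. The condition

$$\dim\bigl(V+\mathcal N(M)\bigr)=\min\{m,q+d\}\tag{11}$$

is a maximal rank condition on $M$. It holds for some $M$, because the spaces $\mathcal N(M)$ form a nonempty open subset of the Grassmannian. It therefore fails only on a proper algebraic set. There are finitely many choices of signs, and each mapping $A\mapsto M_{j-1}+AS_j$ is an affine bijection. Hence one integer matrix $A_j$ makes (11) hold at $M=M_j$ for all choices of signs.

If $q+d\le m$, take an integer basis of $\mathcal N(M_j)$ as the next $d$ vectors. Otherwise, first take $m-q$ integer vectors of $\mathcal N(M_j)$ that complete level $p$ to a basis. Then begin level $p+1$ with an integer basis of the rational space $V\cap\mathcal N(M_j)$, whose dimension is $q+d-m$.

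Properties (a) and (b) follow. Property (c) holds for the new vectors of level $p>1$ because level $p-1$ was complete before step $j$. It holds for those of level $p+1$ because they lie in $V$. □

**Lemma 7.** *Let $\ell_1,\dots,\ell_{md}$ satisfy (b) and (c), let $\kappa\ge1$, and put*

$$\delta_t(u)=L^{j(t)}\operatorname{dist}\bigl(\ell_t^\top u,\ L^{1-j(t)}\mathbb Z\bigr).$$

*For every $L\ge8(\kappa+md)$, there is a smooth function $\Psi$ on $\mathbb R^m$ with bounded Hessian such that*

$$|\Psi|+\|\nabla\Psi\|\le C,\qquad\nabla^2\Psi\succeq-CI\tag{12}$$

*everywhere, and $\nabla^2\Psi(u)\succeq(L^d-C)I$ whenever $\max_t\delta_t(u)\le\kappa$. The constant $C$ is independent of $L$.*

*Proof.* All constants in this proof are independent of $L$. Put $\kappa_t=\kappa+md-t$ for $0\le t\le md$.

Take a smooth 1-periodic function $g$ with values in $[0,1]$ that equals one within $\kappa_0/L$ of $\mathbb Z$ and vanishes at distance greater than $2\kappa_0/L$. Its mean satisfies $\bar g\le4\kappa_0/L\le1/2$. Let $\psi$ be the periodic solution of $\psi''=L(g-\bar g)/(1-\bar g)$ with $\psi(0)=0$. Then $\psi''\ge-8\kappa_0$, and so $\int_0^1|\psi''|\le16\kappa_0$. Thus

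$$|\psi|+|\psi'|\le C,\qquad\psi''\ge-C,\qquad\psi''=L\ \text{ within }\kappa_0/L\text{ of }\mathbb Z.\tag{13}$$

Choose smooth $\chi_t:\mathbb R\to[0,1]$ equal to one on $(-\infty,\kappa_t]$ and to zero on $[\kappa_{t-1},\infty)$. Then $\chi_t(\delta_s(u))$ is a smooth periodic function of $\ell_s^\top u$. Its first two derivatives in that variable are bounded by $CL^{j(s)}$ and $CL^{2j(s)}$.

Write $s\prec t$ if

$$1\le p(t)-p(s)\le j(t)-j(s).$$

This relation is transitive and implies $s<t$. With $p=p(t)$, $j=j(t)$ and $\mu_t=L^{p+1-2j}$, define

$$\Psi_t(u)=\mu_t\,\psi(L^{j-1}\ell_t^\top u)\prod_{s\prec t}\chi_t(\delta_s(u)).$$

Its Hessian is bounded for each $L$, and $|\Psi_t|+\|\nabla\Psi_t\|\le CL^{p-j}\le C$.

Fix a direction $v$, and put $z_s=L^{p(s)}(\ell_s^\top v)^2$. We have

$$\mu_tL^{2j(s)}(\ell_s^\top v)^2\le z_s\quad(s\prec t),\qquad \mu_tL^{2j-2}(\ell_t^\top v)^2\le C\Bigl(\|v\|^2+\sum_{s\prec t}z_s\Bigr),$$

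where the first inequality follows from $p-p(s)+1\le2(j-j(s))$, and the second from $\mu_tL^{2j-2}=L^{p-1}$ together with (c) when $p>1$. The product rule, (13), and the Cauchy–Schwarz inequality for the mixed terms now give

$$v^\top\nabla^2\Psi_t\,v\ge-C\Bigl(\|v\|^2+\sum_{s\prec t}z_s\Bigr).\tag{14}$$

Call $t$ *active* at $u$ if $\delta_s(u)\le\kappa_t$ for $s=t$ and for all $s\prec t$. In that case all the cutoffs in $\Psi_t$ equal one and have zero derivatives at $u$, so $v^\top\nabla^2\Psi_t(u)v=z_t$.

Moreover, if $\nabla^2\Psi_t(u)\ne0$, then $\delta_s(u)\le\kappa_{t-1}$ for all $s\prec t$. By transitivity and the inequality $\kappa_{t-1}\le\kappa_s$, every $s\prec t$ is then active. Hence the sum in (14) may be restricted to active indices.

Choose $\varepsilon\in(0,1)$ with $C\sum_{i\ge1}\varepsilon^i\le1/2$, where $C$ is the constant in (14). Summation gives

$$v^\top\nabla^2\Bigl(\sum_t\varepsilon^t\Psi_t\Bigr)v\ge\frac12\sum_{s\text{ active}}\varepsilon^sz_s-\frac12\|v\|^2.$$

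If $\max_t\delta_t(u)\le\kappa$, all indices are active. By (b) at level $d$, the first term on the right is then at least $cL^d\|v\|^2$ for a constant $c>0$. The function $\Psi=c^{-1}\sum_t\varepsilon^t\Psi_t$ has the required properties. □

The next lemma supplies the block that will be repeated at all scales. Its second parameter $\Lambda$ will determine the smoothness of $G$.

**Lemma 8.** *There are $H,c_4\ge1$ and $L_0\ge4$, depending only on $n,m$, such that for every integer $L\ge L_0$ and every real $\Lambda\ge2$ there are smooth $W:\mathbb R^n\to\mathbb R^d$ and $\Phi:\mathbb R^m\to\mathbb R$ with the following properties.*

*(i) $W$ is $\mathbb Z^n$-periodic, vanishes for $\|x\|\le L^{-m}$, and satisfies*

$$\|W\|\le H/4,\qquad\|DW\|\le c_4,\qquad\|D^2W\|\le c_4L^m.$$

*(ii) $\Phi$ vanishes for $\|y\|\ge H$, has bounded Hessian, and satisfies*

$$|\Phi|+\|\nabla\Phi\|\le c_4,\qquad\nabla^2\Phi\succeq-c_4I.$$

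*(iii) If $\|y-W(x)\|\le HL^{-m}\Lambda^{-2}$, then*

$$v^\top\nabla^2\Phi(u)v\ge L^d\bigl(\|\xi\|^2+\Lambda^2\|\eta-DW(x)\xi\|^2\bigr).$$

*Proof.* The constants in this proof depend only on $n,m$. Put $\sigma(x)=(\operatorname{dist}(x_i,\mathbb Z))_{i=1}^n$ and

$$W_0(x)=\sum_{j=1}^mL^{1-j}A_j\,\sigma(L^{j-1}x),$$

with $A_j$ from Lemma 6. This mapping is periodic and vanishes on $\mathbb Z^n$. Its supremum and Lipschitz constant are at most $C$. Mollify it at scale $L^{-m}$. Then multiply by a periodic cutoff of the same scale, equal to zero within $L^{-m}$ of $\mathbb Z^n$ and to one beyond distance $2L^{-m}$. The resulting $W$ satisfies (i) for suitable constants, and $\|W-W_0\|\le CL^{-m}$. This fixes $H$.

Let $T=\{u\mid\|y-W(x)\|\le2HL^{-m}\}$, and take $u\in T$. There are sign matrices $S_j$ and points $x^{(j)}\in L^{1-j}\mathbb Z^n$ with $L^{1-j}\sigma(L^{j-1}x)=S_j(x-x^{(j)})$. For each $j$,

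$$\Bigl\|y-M_jx+\sum_{i\le j}A_iS_ix^{(i)}\Bigr\|\le CL^{-j}.$$

The sum belongs to $L^{1-j}\mathbb Z^d$, because $L$ is an integer. Every integer vector $\ell\in\mathcal N(M_j)$ satisfies $\ell^\top u=z^\top(y-M_jx)$, where $z\in\mathbb Z^d$ consists of its last $d$ coordinates. Thus the vectors that Lemma 6 assigns to these signs satisfy $\max_t\delta_t(u)\le\kappa$, for some $\kappa=\kappa(n,m)\ge1$.

Add the functions of Lemma 7 over all $2^{nm}$ choices of signs. Multiply the sum by a fixed cutoff in $y$ that equals one for $\|y\|\le H/2$ and zero for $\|y\|\ge H$. The resulting $\Psi$ still satisfies (12). Since $T\subset\{\|y\|<H/2\}$, for large $L_0$ we have

$$\nabla^2\Psi\succeq\tfrac12L^dI\quad\text{on }T.\tag{15}$$

Next take a fixed cutoff $\zeta$ on $\mathbb R^d$, equal to one for $\|z\|\le H$ and to zero for $\|z\|\ge2H$. Put $\epsilon=H\Lambda^{-2}$ and

$$\vartheta(z)=3H\zeta(z)(\|z\|^2+\epsilon^2)^{1/2},\qquad\Theta(u)=L^{d-2m}\vartheta\bigl(L^m(y-W(x))\bigr).$$

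The square root is convex and 1-Lipschitz, with Hessian at least $\epsilon^2(\|z\|^2+\epsilon^2)^{-3/2}I$. Hence $\vartheta$ satisfies the bounds (12), and $\nabla^2\vartheta\succeq\Lambda^2I$ for $\|z\|\le\epsilon$.

The function $\Theta$ vanishes outside $T$, and $|\Theta|+\|\nabla\Theta\|\le C$. With $\hat\eta=\eta-DW(x)\xi$,

$$v^\top\nabla^2\Theta\,v=L^d\,\hat\eta^\top\nabla^2\vartheta\,\hat\eta-L^{d-m}\nabla\vartheta^\top D^2W[\xi,\xi].$$

For a constant $C'$, this is at least $-C'L^d\|v\|^2$ on $T$, and at least $L^d\Lambda^2\|\hat\eta\|^2-C'L^d\|v\|^2$ on the set in (iii). By (15), $\Phi=2(C'+1)\Psi+\Theta$ satisfies (ii) and (iii) once $c_4$ is large enough. □

**Theorem 9.** *Let $m>n$, let $L\ge L_0$ be an integer, and let $\Lambda\ge2$. Put $a=L^m\Lambda$, and define $\beta\in(0,1)$ by $a^\beta=\Lambda$. Suppose that $0<\gamma<1$ and*

$$6c_4^2\,a^{1-\gamma}\le L^d.\tag{16}$$

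*Then there are a Lipschitz mapping $w\in C^{1,\beta}(\mathbb R^n,\mathbb R^d)$ and a convex function $\varphi\in C^1(\mathbb R^m)$ such that*

$$G(x)=(x;w(x)),\qquad F(x)=\nabla\varphi(G(x))$$

*form a $\gamma$-pair with $F\in C^{\gamma-\beta}$. Moreover,*

$$\langle F(x)-F(x'),G(x)-G(x')\rangle\le C\|x-x'\|^{1+\gamma}\quad\text{for }\|x-x'\|\le1.\tag{17}$$

*If $a$ is an integer, then $w(0)=0$ and $w(a^{-k}e_1)=0$ for all integers $k\ge0$.*

*Proof.* By (16), $a^{1-\gamma}<L^m=a^{1-\beta}$, so $\beta<\gamma$. Put

$$b=a\Lambda=a^{1+\beta},\qquad h=a^{-1-\gamma},\qquad c_5=3c_4^2.$$

We use the following standard fact. If $0<\nu<1$, $\|f_k\|\le Ca^{-k\nu}$ and $\operatorname{Lip}f_k\le Ca^{k(1-\nu)}$, then $\sum_kf_k$ is globally $\nu$-Hölder. To see this, split the sum of the increments at $a^k\|x-x'\|=1$.

*Step 1 (the surface).* Define

$$w_k(x)=\sum_{0\le i<k}b^{-i}W(a^ix),\qquad w=\lim_{k\to\infty}w_k.$$

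Since $a^2/b=L^m$, Lemma 8(i) and summation of geometric series give

$$\|w-w_k\|\le\tfrac12Hb^{-k},\qquad\|Dw-Dw_k\|\le2c_4\Lambda^{-k},\qquad\|D^2w_k\|\le2c_4a^{2k}b^{-k}.\tag{18}$$

In particular, $w$ is Lipschitz. By the fact above, $Dw$ is globally $\beta$-Hölder. If $a$ is an integer, each point $a^{i-k}e_1$ either lies in $\mathbb Z^n$ or has norm at most $L^{-m}$. This gives the stated zeros of $w$.

*Step 2 (the convex function).* Set

$$\Xi_k(u)=\bigl(a^kx;\ b^k(y-w_k(x))\bigr),\qquad U_k=\{u\mid\|y-w_k(x)\|\le Hb^{-k}\},$$

$$q_k=\|D\Xi_k(u)v\|^2=a^{2k}\|\xi\|^2+b^{2k}\|\eta-Dw_k(x)\xi\|^2.$$

Then $U_{k+1}\subset U_k$ and $q_0=\|v\|^2$. The function $\varphi_k=\Phi\circ\Xi_k$ vanishes outside the closed set $U_k$, and

$$v^\top\nabla^2\varphi_k\,v=(D\Xi_kv)^\top\nabla^2\Phi\,(D\Xi_kv)-b^k\nabla_y\Phi^\top D^2w_k[\xi,\xi].$$

The first term is at least $-c_4q_k$. By (18), the second has absolute value at most $2c_4^2q_k$.

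If $u\in U_{k+1}$, the point $(X;Y)=\Xi_k(u)$ satisfies $\|Y-W(X)\|\le H/b=HL^{-m}\Lambda^{-2}$. By Lemma 8(iii), the first term is then at least

$$L^d\bigl(a^{2k}\|\xi\|^2+\Lambda^2b^{2k}\|\eta-Dw_{k+1}(x)\xi\|^2\bigr)=L^da^{-2}q_{k+1}\ge2c_5hq_{k+1},$$

where the equality uses $b=a\Lambda$ and the inequality is (16). Therefore, on all of $\mathbb R^m$,

$$v^\top\nabla^2\varphi_k\,v\ge-c_5q_k\mathbf 1_{U_k}+2c_5hq_{k+1}\mathbf 1_{U_{k+1}}.$$

Put $\varphi^{(N)}(u)=c_5\|u\|^2+\sum_{k<N}h^k\varphi_k(u)$. Each negative term is absorbed by the positive term preceding it, so

$$v^\top\nabla^2\varphi^{(N)}v\ge c_5\|v\|^2+c_5\sum_{k=1}^Nh^kq_k\mathbf 1_{U_k}.\tag{19}$$

Also $|h^k\varphi_k|+\|h^k\nabla\varphi_k\|\le C(hb)^k=Ca^{-k(\gamma-\beta)}$. Hence $\varphi^{(N)}$ converges uniformly, together with its gradient, to a convex $C^1$ function $\varphi$.

*Step 3 (monotonicity).* Inequality (3) holds with $\alpha=1$. Let $r=\|x-x'\|>0$ and $r_0=c_4^{-1/2}$.

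If $r\le r_0/a$, choose $k\ge1$ with $r_0/a<a^kr\le r_0$. By (18), every point $(\bar x;\bar y)$ of the segment $[G(x),G(x')]$ satisfies

$$\|\bar y-w_k(\bar x)\|\le\tfrac12Hb^{-k}+\tfrac18r^2\sup\|D^2w_k\|\le Hb^{-k}.$$

Thus the whole segment lies in $U_k$. Integrating (19) along it and letting $N\to\infty$ gives

$$\langle F(x)-F(x'),G(x)-G(x')\rangle\ge c_5a^{k(1-\gamma)}r^2\ge c_5(r_0/a)^{1-\gamma}r^{1+\gamma}.$$

If $r>r_0/a$, the first term of (19) gives the same final bound. Since $G$ is Lipschitz, (2) follows.

*Step 4 (upper estimates).* Constants may now depend on $L,\Lambda,\gamma$. Write $J_k(x)=D\Xi_k(G(x))$ and $g_k=\nabla\Phi\circ\Xi_k\circ G$. Then

$$F=2c_5G+\sum_{k\ge0}h^kf_k,\qquad f_k=J_k^\top g_k.$$

By (18), $\operatorname{Lip}(\Xi_k\circ G)\le Ca^k$. Together with Lemma 8(ii) and (18), this yields

$$\|g_k\|\le C,\qquad\operatorname{Lip}g_k\le Ca^k,\qquad\|J_k\|\le Cb^k,\qquad\operatorname{Lip}J_k\le Ca^{2k}.$$

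Thus $\|f_k\|\le Cb^k$ and $\operatorname{Lip}f_k\le Ca^kb^k$. The fact above gives $F\in C^{\gamma-\beta}$.

For (17), let $v=G(x)-G(x')$ and $\tau_k=a^kr$. From (18) and the Hölder continuity of $Dw$,

$$\|J_k(x)v\|+\|J_k(x')v\|\le C(\tau_k+\tau_k^{1+\beta}),\qquad\|(J_k(x)-J_k(x'))v\|\le C\tau_k^2.$$

Consider

$$\langle f_k(x)-f_k(x'),v\rangle=\langle g_k(x)-g_k(x'),J_k(x)v\rangle+\langle g_k(x'),(J_k(x)-J_k(x'))v\rangle.$$

For $\tau_k\le1$, this is at most $C\tau_k^2$ by the Lipschitz bound on $g_k$. For $\tau_k>1$, it is at most $C\tau_k^{1+\beta}$ by the boundedness of $g_k$. Since $h^k=r^{1+\gamma}\tau_k^{-1-\gamma}$, the left side of (17) is at most

$$Cr^2+Cr^{1+\gamma}\sum_{k\ge0}\min\{\tau_k^{1-\gamma},\tau_k^{\beta-\gamma}\}.$$

The sum is bounded independently of $r$, because $\beta<\gamma<1$. This proves (17). □

We can now answer the question of Section 1.

**Theorem 10.** *Let $n,m$ be any positive integers, and let $0<\gamma<1$.*

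*(i) A $\gamma$-pair $F,G:\mathbb R^n\to\mathbb R^m$ exists if and only if $m\gamma>n$.*

*(ii) Let $0<\beta\le1$ and $0\le\theta\le1$. A $\gamma$-pair with $G\in C^{1,\beta}$ and $F\in C^\theta$ exists if and only if*

$$m\gamma>n+\beta(m-n)\qquad\text{and}\qquad\theta\le\gamma-\beta.$$

*Whenever such a pair exists, one can be chosen with $G$ bi-Lipschitz and $F=\nabla\varphi\circ G$ for a convex $\varphi\in C^1(\mathbb R^m)$.*

*Proof.* Necessity follows from Theorems 3 and 4.

For sufficiency in (ii), rewrite the first inequality as

$$m(1-\gamma)<(m-n)(1-\beta).$$

It forces $m>n$ and $\beta<1$. Take $\Lambda=L^{m\beta/(1-\beta)}$. Then $a=L^{m/(1-\beta)}$, $a^\beta=\Lambda$, and $a^{1-\gamma}=o(L^d)$ as $L\to\infty$. Since $c_4$ is independent of $L$ and $\Lambda$, Theorem 9 applies for large $L$. It gives $G\in C^{1,\beta}$ and $F\in C^{\gamma-\beta}\subset C^\theta$.

Sufficiency in (i) follows by taking $\theta=0$ and $\beta$ small. □

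**Remark 11.** Successive corrugation goes back to Nash [11], and the summation of rescaled blocks to force fast convex growth on a thin set appears in [4]. The inverse mapping $F(x)\mapsto G(x)$ is Hölder with exponent $1/\gamma>1$ on a connected set without being constant, which is the phenomenon of Whitney's example [12]. The additional task here is to keep convexity without losing any power of $L$. Lemmas 6–8 accomplish this, and that is why the construction matches Theorem 4.

## 4. Optimal Global Error Bound for the GNCP

Consider the residual

$$\operatorname{res}(x)=\operatorname{dist}(F(x),\mathcal K)+\operatorname{dist}(G(x),\mathcal K^\circ)+[F(x)^\top G(x)]_+.$$

By Hoffman's bound [13], the distance to a nonempty polyhedron is comparable to the norm of the constraint violation in any fixed linear description of it. The two distances may therefore be replaced by such violations.

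**Theorem 12.** *Let $\gamma>0$.*

*(i) If $(F,G)$ is a $\gamma$-pair and $X^*\ne\emptyset$, then there is $\rho>0$ such that*

$$\operatorname{dist}(x,X^*)\le\rho\operatorname{res}(x)^{1/(1+\gamma)},\qquad\forall x\in\mathbb R^n.\tag{20}$$

*(ii) For every $(n,m,\gamma)$ admitting a $\gamma$-pair, there are a $\gamma$-pair and a polyhedral cone with $X^*=\{0\}$ for which (20) fails in every neighborhood of $0$ when the exponent is increased.*

*Proof.* Let $x^*\in X^*$, and write $F^*=F(x^*)$, $G^*=G(x^*)$. Then

$$\begin{aligned}c_1\alpha^{1+\gamma}\|x-x^*\|^{1+\gamma}&\le F(x)^\top G(x)-F^{*\top}G(x)-G^{*\top}F(x)\\&\le[F(x)^\top G(x)]_++\|F^*\|\operatorname{dist}(G(x),\mathcal K^\circ)+\|G^*\|\operatorname{dist}(F(x),\mathcal K),\end{aligned}$$

where the first inequality uses (2), (3) and $F^{*\top}G^*=0$, and the second uses $F^*\in\mathcal K$ and $G^*\in\mathcal K^\circ$. This proves (i), and also shows that $X^*=\{x^*\}$.

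For (ii), take $\mathcal K=\{v\mid v_1\ge0\}$, so that $\mathcal K^\circ=\mathbb R_+e_1$. If $\gamma\ge1$, use the pair (5) and the points $x_k=2^{-k}e_1$.

If $\gamma<1$, then $m(1-\gamma)<d$ by Theorem 10. Hence (16) holds with $\Lambda=2$ and $L$ large, and $a=2L^m$ is an integer. Use the pair of Theorem 9, with $F$ replaced by $F-F(0)$, and the points $x_k=a^{-k}e_1$.

In both cases $F(0)=G(0)=0$, so $X^*=\{0\}$. Also $G(x_k)$ is a positive multiple of $e_1$, and (2) then gives $F(x_k)\in\mathcal K$. By (5) or (17),

$$\operatorname{res}(x_k)=F(x_k)^\top G(x_k)\le C\|x_k\|^{1+\gamma}.$$

Since $x_k\to0$, no larger exponent is possible. □

**Remark 13.** Part (i) is the usual monotonicity argument, as used by Mangasarian and Shiau [14] for linear problems. What is new is that it is nonvacuous and optimal for $n/m<\gamma<1$. For $m>n$, the optimal exponents belonging to the admissible values of $\gamma$ fill exactly the interval $(0,m/(m+n))$. For $m=n$, they fill $(0,1/2]$.

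## 5. Comparison with Existing Results

We give two examples. The first shows how the GNCP differs from the classical complementarity problem, and the second compares (20) with the bound stated in [2].

**Example 14.** Let $n=1$ and $m=2$. A $\gamma$-pair exists exactly when $\gamma>1/2$. For $\gamma<1$ and $\beta>0$, the curve $G$ can be of class $C^{1,\beta}$ exactly when $\beta<2\gamma-1$.

For instance, there are a convex $C^1$ function $\varphi$ on the plane and a $C^{1,1/4}$ graph $\Gamma$ such that

$$\langle\nabla\varphi(u)-\nabla\varphi(u'),u-u'\rangle\ge c\|u-u'\|^{5/3},\qquad\forall u,u'\in\Gamma.$$

The corresponding $F$ lies in $C^{5/12}$ and, by Theorem 3, in no better Hölder class. Every solvable GNCP with this pair has a global error bound with exponent $3/5$. In contrast, Theorem 3 excludes every $\gamma<1$ when $G$ is of class $C^{1,1}$, and in particular when $G(x)=x$.

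**Example 15.** For $\mathcal K=\mathbb R^m_+$ and $\gamma=1$, Theorem 13 of [2] asserts that

$$\operatorname{dist}(x,X^*)\le\rho\Bigl(\|F(x)_-\|+\|G(x)_-\|+[F(x)^\top G(x)]_++[F(x)^\top G(x)]_+^{1/2}\Bigr).\tag{21}$$

Near the solution, this would be stronger than (20) in its feasibility terms. It is false as stated.

Take $n=m=2$, $G(x)=x$ and $F(x)=x+e_1$. This is a 1-pair with $X^*=\{0\}$. For $0<\epsilon<1$, let $x=(-\epsilon;\sqrt{\epsilon(1-\epsilon)})$. Then

$$F(x)\ge0,\qquad\|G(x)_-\|=\epsilon,\qquad F(x)^\top G(x)=0,\qquad\|x\|=\sqrt\epsilon.$$

Thus (21) would give $\sqrt\epsilon\le\rho\epsilon$, which fails as $\epsilon\to0$. The proof in [2] uses convexity of $(\mu,\nu)\mapsto\mu^\top\nu$ on $\mathbb R^{2m}$ (Lemma 8 there), but this quadratic form is indefinite. Theorem 12 gives a valid bound under the same monotonicity and nonexpansion hypotheses.

## 6. Conclusion

We have determined all dimensions and exponents for which continuous mappings $F,G$ can satisfy (2) and (3). Exponents below one occur precisely when $\gamma>n/m$. For these exponents, (4) gives the exact trade-off between $\gamma$, the Hölder exponent of $DG$, and that of $F$. The same mappings show that the error bound exponent $1/(1+\gamma)$ is optimal throughout the admissible range. We have not determined the best joint Hölder regularity of $F$ and $G$ when $G$ is not required to be differentiable.
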